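# Critical Rank-One Approximations of Tensor Trains, Kruskal Tensors and Tensor Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once a tensor has been compressed to a tensor train (TT), every step of a rank-one fit is cheap. We ask how many stationary points this fit has. An unstructured generic tensor of order $N$ has at least $N!$ complex ones. For a generic train, we show that their number is the sum of the entries of an integer train of the same format, whose cores consist of derangement numbers. It grows only exponentially with $N$ at fixed mode sizes and ranks, and it is attained over the reals. For modes of size two and TT-rank $R$, it equals the $R$-point Gauss–Laguerre approximation to $N!$. We also obtain the exact counts for Kruskal tensors of every rank and for tensor chains.

## I. Introduction

Tensors of high order are usually handled through compressed formats. The Canonical Polyadic Decomposition (CPD) is the most economical of these, but it is computed by nonconvex optimization. The TT format needs more parameters, but can be computed by singular value decompositions [2]. Phan et al. [1] combine the two. They compress the data to a train, and then fit a Kruskal tensor (K-tensor) to it by alternating least squares, at a cost per sweep that is linear in the order. They also propose the tensor chain as an intermediate format.

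This raises a question about the fitting problem itself. Does compression only make the iterations cheaper, or does it also remove stationary points? We answer this exactly when the fitted tensor has one rank-one term.

For unstructured generic data, the critical points were counted by Friedland and Ottaviani [3]. Their number is a sum of derangement numbers [4], and its asymptotics are studied in [5]. Robeva and Seigal [6] treated orthogonally decomposable tensors, whose rank cannot exceed the mode sizes. In [7], the train is the model being optimized rather than the data. To our knowledge, no count was available for data in TT or chain format, or for K-tensors of arbitrary rank.

There are related results for other problems. Kozhasov [8] constructed symmetric tensors with only real eigenvectors. McKelvey and McLennan [9] realized derangement numbers as numbers of Nash equilibria, with a separate payoff tensor for each player. Watanabe [10] expressed the generic number of fixed points of binary belief propagation as a sum over edge sets, which is similar in form to our formula for trains.

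The contributions of this work are the following.

- We count the critical points for a generic train of any mode sizes and ranks (Theorem 1), and determine exactly when compression lowers the count (Corollary 1).
- We show that this count is the largest possible number of isolated real critical points (Theorem 2).
- We give the count for generic K-tensors, including ranks above the mode sizes (Theorem 3).
- We give the count for generic tensor chains (Theorem 4). Simply closing the integer train into a loop gives the wrong answer, and flags of subspaces are needed.

## II. Preliminaries

Tensors have size $I_1\times\cdots\times I_N$, with $N\ge2$ and $I_n\ge2$. We identify a tensor with its multilinear form $T(a_1,\dots,a_N)$ and put $d=\sum_n(I_n-1)$. Coordinates of vectors are numbered from zero.

**Definition 1 (Formats).** A format is a multilinear form $f$ on spaces $V_1,\dots,V_N$. Its tensors are
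$$T(a)=f(G_1(a_1),\dots,G_N(a_N)),$$
where the *cores* $G_n:\mathbb C^{I_n}\to V_n$ are linear maps. We consider three formats.

- *Train:* $V_n=\mathbb C^{R_{n-1}\times R_n}$, $R_0=R_N=1$, and $f=X_1\cdots X_N$.
- *K-tensor:* $V_n=\mathbb C^R$, and $f=\sum_r\prod_n X_{n,r}$.
- *Chain:* $V_n=\mathbb C^{R_{n-1}\times R_n}$, $R_0=R_N$, and $f=\operatorname{tr}(X_1\cdots X_N)$.

A property is *generic* if it holds on a nonempty Zariski open set of cores.

**Definition 2 (Critical tuple).** Let $q_n=a_n^Ta_n$. A critical tuple of $T$ is a critical point of $T^2/\prod_nq_n$ on
$$U=\Big\{a\in\prod_n\mathbb P^{I_n-1}:\ T(a)\ne0,\ q_n(a_n)\neq0\text{ for all }n\Big\}.$$
It is *nondegenerate* if the Hessian there is nonsingular.

These are the singular vector tuples with $T(a)\ne0$. For real $T$, the real ones correspond bijectively to the stationary points of $\|T-\mathcal X\|_F^2$ over nonzero rank-one tensors $\mathcal X$. They are therefore the fixed points of the alternating algorithm of [1] with one term.

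**Definition 3 (Derangement numbers).** The integers $D(i,l,j)\ge0$ are given by MacMahon's series
$$\sum_{i,l,j\ge0}D(i,l,j)\,u^iw^lt^j=\frac1{1-uw-ut-wt-2uwt}.\tag{1}$$

They are symmetric in $i,l,j$, vanish unless these satisfy the triangle inequalities, and obey $D(i,l,i+l)=\binom{i+l}{l}$. Let $L_i$ be the Laguerre polynomials and $\phi_i=(-1)^iL_i$. Even and Gillis [11] proved that
$$D(i,l,j)=\int_0^\infty\phi_i\phi_l\phi_j\,e^{-x}dx.\tag{2}$$

**Definition 4 (Counting functional).** For a power series $\varphi(h_1,\dots,h_N)$, put
$$\langle\varphi\rangle=(-1)^d\Big[\prod_nh_n^{I_n-1}\Big]\ \varphi\prod_n\frac{(1+h_n)^{I_n}}{1+2h_n},$$
where square brackets extract a coefficient. We write $H=\sum_nh_n$ and $b_j(x)=(-x)^j/(1+x)^{j+1}$.

In one variable, the substitution $h=-w/(1+w)$ in the residue gives $\langle\varphi\rangle=[w^{I-1}]\,\varphi/(1-w^2)$, while $b_l(h)=w^l(1+w)$. Hence
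$$\Big\langle\prod_nb_{l_n}(h_n)\Big\rangle=\begin{cases}1&\text{if }l_n<I_n\text{ for all }n,\\0&\text{otherwise.}\end{cases}\tag{3}$$
Substituting also $x=-u/(1+u)$ in $\sum_jt^jb_j(x+h)=1/(1+(1+t)(x+h))$ gives $(1+u)(1+w)$ times the series (1). Therefore
$$b_j(x+h)=\sum_{i,l}D(i,l,j)\,b_i(x)\,b_l(h).\tag{4}$$

## III. From Critical Points to Euler Characteristics

### A. Segre classes

We use the equivariant Chern–Schwartz–MacPherson class $c_*$ [12], [13]. Let $F$ be an invariant constructible function on a smooth variety $Y$ with an action of a connected linear algebraic group, and put $s(F)=c_*(F)/c(TY)$. We need the following known properties.

1. The map $s$ is linear and multiplicative for external products. The indicator of the complement of a simple normal crossing divisor $\Delta=\bigcup\Delta_j$ has $c_*=c(TY(-\log\Delta))$, that is, $s=\prod_j(1+\Delta_j)^{-1}$.
2. The map $c_*$ commutes with proper pushforward. Functions are pushed forward by integrating over fibres with respect to the Euler characteristic $\chi$.
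3. The map $s$ commutes with pullback along maps, and along sections of associated bundles, that are transverse to a Whitney stratification adapted to $F$.

Let $Y$ be projective, $V$ a representation, $E\subset Y\times V$ an invariant subbundle, and $\pi:E\to V$ the projection. For $F$ on $E$, property 2 reads
$$s(\pi_*F)=\int_Yc(TY)\,\frac{\operatorname{eu}(V/E)}{c(V/E)}\,s(F),\tag{5}$$
where $\operatorname{eu}$ is the Euler class.

We also use *localization*: if a compact torus preserves a semialgebraic set and a constructible function on it, the Euler integral equals the integral over the fixed points.

Take $V=\bigoplus V_n$, with the torus that scales $V_n$ with weight $h_n$. Then $f$ has weight $H$. We abbreviate $s(1_{\{f\ne0\}})$ to $s(f\neq0)$.

### B. The generic count

The next lemma uses the logarithmic form argument of [14]. For unstructured generic data, see also [15].

**Lemma 1 (Generic count).** *A generic tensor of a format $f\neq0$ has exactly $\nu=\langle s(f\ne0)\rangle$ critical tuples, all nondegenerate. Every tensor of the format has at most $\nu$ isolated critical tuples.*

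*Proof.* A change of basis in a mode preserves the format, so we may take the quadratic forms $q_n$ to be generic too.

Choose a log resolution of $\{T=0\}$. By Bertini's theorem, the preimages of $\{T=0\}$ and of the quadrics form a simple normal crossing divisor $\Delta$ with complement $U$. The form
$$\omega=d\log T-\tfrac12\sum_nd\log q_n$$
is a section of $\Omega^1(\log\Delta)$. Each residue is a positive integer or $-1/2$, so $\omega$ has no zero on $\Delta$. Its zero set is thus a compact subvariety of the affine variety $U$, and is finite. Its length is $\int c_d(\Omega^1(\log\Delta))=(-1)^d\chi(U)$.

Varying the $q_n$ moves $\omega(a)$ in every direction. By Sard's theorem, the zeros are simple for generic $q_n$.

The cores and quadrics form a generic section of a globally generated bundle, which is transverse to any fixed invariant stratification. Properties 1 and 3 give
$$\chi(U)=\int s(f\ne0)\prod_n\frac{(1+h_n)^{I_n}}{1+2h_n},$$
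which proves the formula. Finally, an isolated zero of a square holomorphic system leaves at least one nearby zero under any small perturbation. This gives the upper bound. ∎

### C. Specialization to the zero set

At a point $x$ with $f(x)=0$, let $\psi F(x)$ be the Euler integral of $F$ over the Milnor fibre. This fibre is the intersection of a small ball about $x$ with $\{f=\eta\}$, where $\eta\ne0$ is much smaller still. Put $\psi F=0$ where $f\neq0$. The following is a form of Verdier's specialization theorem [16].

**Lemma 2.** *If $f$ has weight $H$ and the invariant function $F$ vanishes on $\{f=0\}$, then $s(\psi F)=H\,s(F)$.*

*Proof.* By linearity, take $F=1_W$ with $W$ smooth, invariant and locally closed. Both $\psi$ and $c_*$ commute with proper pushforward. We may therefore work on an equivariant resolution $Y$ of the closure of $W$, where $\Delta=Y\setminus W$ has simple normal crossings.

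Write $\operatorname{div}f=\sum m_j\Delta_j$, and let $\Delta_j^\circ$ be the part of $\Delta_j$ lying on no other component. Since $f$ is locally a monomial, $\psi F=\sum m_j1_{\Delta_j^\circ}$.

On $\Delta_j$, the bundle $TY(-\log\Delta)$ is an extension of the logarithmic tangent bundle of $\Delta_j$ by a trivial line bundle. Hence $c_*(1_{\Delta_j^\circ})=\Delta_j\cdot c_*(F)$. Now sum over $j$ and use $\sum m_j\Delta_j=H$. ∎

## IV. Critical Points for a TT-Tensor

### A. The count is a tensor train

**Theorem 1.** *A generic train has*
$$\nu_{\rm TT}=\sum_{0\le l_n<I_n}\ \sum_{0\le j_n<R_n}\ \prod_{n=1}^ND(j_{n-1},l_n,j_n)\tag{6}$$
*critical tuples, where $j_0=j_N=0$.*

*Proof.* We have $f\ne0$ exactly when there are lines $\ell_n\subset\mathbb C^{R_n}$ such that each $X_n$ maps $\ell_{n-1}$ isomorphically onto $\ell_n$. These lines are then unique.

Apply (5) with $Y=\prod_n\mathbb P^{R_n-1}$, where $E$ is defined by requiring $X_n$ to map $\ell_{n-1}$ into $\ell_n$. Put $x_n=c_1(\ell_n^*)$ and $y_n=h_n+x_{n-1}$. The $n$th summand of $V/E$ is $\operatorname{Hom}(\ell_{n-1},\mathbb C^{R_n}/\ell_n)$. Its Euler class is $\sum_{k<R_n}y_n^kx_n^{R_n-1-k}$. Its Chern class, multiplied by that of $\operatorname{Hom}(\ell_{n-1},\ell_n)$, is $(1+y_n)^{R_n}$. Therefore
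$$s(f\ne0)=\int_Y\prod_{n=1}^N\frac{(1+x_n)^{R_n}}{(1+y_n)^{R_n}}\sum_{k<R_n}y_n^kx_n^{R_n-1-k}.$$

Integrate out $x_N,\dots,x_1$ in turn. The step for $x_n$ sends $\varphi(x_n)$ to $P(y_n)/(1+y_n)^{R_n}$, where $P$ is the part of $(1+x)^{R_n}\varphi(x)$ of degree below $R_n$. It thus sends $b_j(x_n)$ to $b_j(x_{n-1}+h_n)$ if $j<R_n$, and to zero otherwise.

Start from $b_0(x_N)=1$, use (4) at each step, and end with $b_j(x_0)=\delta_{j0}$. This yields
$$s(f\ne0)=\sum_{l_n\ge0}\ \sum_{j_n<R_n}\prod_nD(j_{n-1},l_n,j_n)\,b_{l_n}(h_n).$$
Lemma 1 and (3) complete the proof. ∎

### B. Dependence on the order and the ranks

Let $\nu_{\rm full}$ be the count for unstructured tensors [3].

**Corollary 1.**

(a) *We have $\nu_{\rm TT}=\nu_{\rm full}$ if and only if, for all $1\le n<N$,*
$$R_n>\min\Big\{\sum_{k\le n}(I_k-1),\ \sum_{k>n}(I_k-1)\Big\}.$$

(b) *If all $I_n=2$ and all inner ranks equal $R$, then $\nu_{\rm TT}=\sum_{k=1}^R w_k\xi_k^N$. Here $\xi_k$ and $w_k$ are the nodes and weights of the $R$-point Gauss–Laguerre rule.*

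(c) *If all $I_n=I$ and all inner ranks equal $R$, then $\nu_{\rm TT}\sim C\rho^N$ as $N\to\infty$, with $C>0$. For fixed $I$, the rate satisfies $\rho\sim(4R)^{I-1}/(I-1)!$ as $R\to\infty$.*

*Proof.* (a) For large ranks every tensor is a train, so $\nu_{\rm full}$ is (6) without bounds on the inner $j_n$. All terms are nonnegative. In a nonzero term, the triangle inequalities bound $j_n$ by the stated minimum. This minimum occurs in a positive term, with $j_k=j_{k-1}+l_k$ for $k\le n$ and $j_k=j_{k-1}-l_k$ afterwards.

(b) For equal sizes, $\nu_{\rm TT}=(M^N)_{00}$, where $M_{ij}=\sum_{l<I}D(i,l,j)$ for $i,j<R$. By (2), $M$ is the compression of multiplication by $g=\sum_{l<I}\phi_l$ to the polynomials of degree below $R$. For $I=2$ we have $g=x$. Then $M$ is the Laguerre Jacobi matrix, whose spectral measure at the index $0$ is the Gauss rule.

(c) The matrix $M$ is nonnegative, and positive on its three central diagonals. The first assertion follows from the Perron–Frobenius theorem.

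Moreover, $\rho$ is the maximum of $\int g\phi^2e^{-x}dx$ over normalized polynomials $\phi$ of degree below $R$. The zeros of $L_R$ lie in $(0,4R)$, and the largest is asymptotic to $4R$ [17]. The Gauss rule with $R+I$ nodes writes the integral as an average of $g$ over points of $(0,4(R+I))$. Since $g$ has leading term $x^{I-1}/(I-1)!$, the upper estimate follows. For the lower one, choose $\phi$ with $\int x\phi^2e^{-x}dx$ equal to the largest zero of $L_R$, and apply Jensen's inequality to the leading term. The other terms contribute $O(R^{I-2})$. ∎

**Remark 1.** For modes of size two, $\nu_{\rm full}=N!=\int_0^\infty x^Ne^{-x}dx$. Compression lowers the count exactly when the quadrature ceases to be exact, that is, when $N\ge2R$. Thus rank $\lfloor N/2\rfloor+1$ already gives the full count, although a generic tensor needs rank $2^{\lfloor N/2\rfloor}$.

### C. Attaining the count over the reals

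View a core as a trilinear form. Its $(i,l,j)$ *corner* is obtained by setting coordinates $i,l,j$ of its three arguments to one and all later coordinates to zero. It is a polynomial in $i+l+j$ variables.

**Lemma 3 (Real cores).** *In every size there is a real core each of whose corners has at least $D(i,l,j)$ real nondegenerate critical points with nonzero values.*

The construction is given in the Appendix.

**Theorem 2.** *In every TT format, there is a nonempty open set of real cores whose train has $\nu_{\rm TT}$ real nondegenerate critical tuples.*

*Proof.* Take the cores of Lemma 3. Put the scalar $1$ in the two outer slots of the train, and a projective variable $x^p$ in each other slot $p$ of each core. Let $\bar p$ be the slot joined to $p$ by a bond, with $\bar p=p$ for the middle slots. For $\varepsilon>0$, consider
$$\Phi=\sum_n\log G_n(x)-\frac12\sum_p\log\sum_k\varepsilon^{-k}x_k^px_k^{\bar p}.$$
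Only derivatives of the logarithms matter. Rescaling coordinates removes the powers of $\varepsilon$ and replaces the cores by other real cores. Let $T$ be their train.

*Elimination of the bonds.* After rescaling, the two vectors $u,v$ on a bond enter $\Phi$ as
$$\log(\alpha^Tv)+\log(\beta^Tu)-\log(u^Tv),$$
where $\alpha,\beta$ depend on the other variables. This has a critical point exactly when $\alpha^T\beta\ne0$, namely $u=\alpha$, $v=\beta$. It is nondegenerate because the pairing of $\alpha^\perp$ with $\beta^\perp$ is perfect. Its value is $\log(\alpha^T\beta)$, which contracts the two cores. Repeating this identifies the nondegenerate critical points of $\Phi$ with the nondegenerate critical tuples of $T$, and preserves reality.

*Construction of critical points.* Choose labels $i_p=i_{\bar p}$ as in a term of (6). Set $x^p_{i_p}=1$, and write $x_k^p=\varepsilon^{k-i_p}y_k^p$ for $k>i_p$. The critical equations are
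$$\frac{\partial\log G_n}{\partial x^p_k}=\frac{\varepsilon^{i_p-k}x_k^{\bar p}}{\sum_m\varepsilon^{i_p-m}x^p_mx^{\bar p}_m},\qquad k\ne i_p,$$
where $p$ is a slot of $G_n$. In the new variables, the denominator is a polynomial equal to $1$ at $\varepsilon=0$.

At $\varepsilon=0$, the equations with $k<i_p$ say that every labelled corner is at a critical point. Those with $k>i_p$ give $y_k^{\bar p}$ explicitly. At the points supplied by Lemma 3, the Jacobian is block triangular and nonsingular. By the implicit function theorem, each choice of these points continues to a real nondegenerate solution for small $\varepsilon$.

Different choices have different projective limits, and there are $\nu_{\rm TT}$ choices by (6). The solutions persist under small real changes of the cores. ∎

## V. Extensions to K-Tensors and Tensor Chains

Let $Z=\{df=0\}\subset V$, which lies in $\{f=0\}$. At the other points of $\{f=0\}$, the Milnor fibre is contractible. If the Milnor fibres at all points of $Z$ have $\chi=0$, Lemma 2 gives
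$$(1+H)\,s(f\ne0)=1-s(1_Z).\tag{7}$$
We verify this hypothesis for both formats by localization, as is done in Donaldson–Thomas theory [18].

### A. K-tensors

**Theorem 3.** *A generic K-tensor with $R$ terms has*
$$\nu_{\rm K}=\sum_{r=1}^R(-1)^{r-1}\binom Rr\Big\langle\frac{(1+H)^{r-1}}{\prod_n(1+h_n)^r}\Big\rangle\tag{8}$$
*critical tuples. If all $I_n=I$, then $\nu_{\rm K}=\Theta(N^{R-1}g_R^N)$ as $N\to\infty$, where $g_r=\sum_{l<I}\binom{r-1}l$.*

*Proof.* A point lies in $Z$ exactly when each of the $R$ monomials has at least two vanishing variables. Scale two such variables in each monomial by $\zeta$ and $\zeta^{-1}$, with $|\zeta|=1$. This action fixes the point and preserves $f$, and $f$ vanishes on its fixed set. The Milnor fibre therefore has $\chi=0$.

By property 1,
$$s(1_Z)=\Big(1-\frac{1+H}{\prod_n(1+h_n)}\Big)^R,$$
and (7) gives (8).

In one variable, $\langle(1+h)^{-r}\rangle=g_r$, and $\langle-h(1+h)^{-r}\rangle=g_r-g_{r-1}>0$ for $r\ge2$. The dominant contribution to (8) thus comes from $r=R$ and the squarefree monomials of $(-H)^{R-1}$. ∎

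**Remark 2.** For $R\le\min I_n$, formula (8) reduces to $\sum_r\binom Rr\big((N-2)2^{N-1}\big)^{r-1}$. This agrees with the count for orthogonally decomposable tensors in [6]. For fixed $I$ and large $R$, the growth rate for a train exceeds that for a K-tensor of the same rank by a factor tending to $4^{I-1}$.

### B. Tensor chains

We first need the class of the invertible matrices. Let $W,W'$ be bundles of rank $k$ with Chern roots $u_i,u'_j$, and put $w_{ij}=h+u'_j-u_i$. Define
$$\gamma_h(W,W')=\sum_{J\subset\{1,\dots,k\}}(-1)^{|J|}\prod_{i\in J}\Big(\prod_{j\notin J}\frac{1+u_j-u_i}{u_j-u_i}\prod_{j=1}^k\frac{w_{ij}}{1+w_{ij}}\Big).$$
This is the Segre class of the isomorphisms in $\operatorname{Hom}(W,W')$. Indeed, their indicator is $\sum_r(-1)^r\chi(\operatorname{Gr}_r(\ker X))$. Apply (5) on each Grassmannian and evaluate the integral by the Atiyah–Bott formula.

Let $\kappa=(k_1,\dots,k_m)$ be a nonempty list of positive integers with $|\kappa|=\sum k_a\le\min R_n$. Let $Y_n$ be the variety of flags in $\mathbb C^{R_n}$ whose successive quotients $W_{n,1},\dots,W_{n,m+1}$ have dimensions $k_1,\dots,k_m,R_n-|\kappa|$. Identify $Y_0$ with $Y_N$. Put
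$$\mathcal N_n=\bigoplus_{a<b}\operatorname{Hom}(W_{n-1,a},W_{n,b}),$$
with Chern roots shifted by $h_n$, and define
$$K_n=\frac{\operatorname{eu}(\mathcal N_n)}{c(\mathcal N_n)}\prod_{a=1}^m\gamma_{h_n}(W_{n-1,a},W_{n,a}),\qquad
\Theta_\kappa=\int_{Y_1\times\cdots\times Y_N}\prod_nc(TY_n)K_n.$$
Each $K_n$ is the kernel of a linear map from the cohomology of $Y_{n-1}$ to that of $Y_n$, and $\Theta_\kappa$ is the trace of their product.

**Theorem 4.** *A generic tensor chain has*
$$\nu_{\rm TC}=\sum_{\kappa=(k_1,\dots,k_m)}\frac{(-1)^{m-1}}{m!}\Big\langle\Theta_\kappa\prod_{a=2}^m(H+a)\Big\rangle\tag{9}$$
*critical tuples. For equal, fixed mode sizes and ranks, this sequence in $N$ has a rational generating function, and so grows at most exponentially.*

The proof uses the convolution algebra of constructible functions. Its logarithms appear in [19], and its relation to characteristic classes in [20].

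*Proof.* Regard $M=(X_1,\dots,X_N)$ as a representation of the oriented $N$-cycle. Every representation is a direct sum of indecomposables of two standard types.

- A *block* of size $k$ has invertible $k\times k$ maps whose product is a single Jordan block.
- A *string* of length $\ell$ has a basis $v_1\mapsto\cdots\mapsto v_\ell\mapsto0$ placed at consecutive vertices.

The subrepresentations of a block form a chain, with one block of each size up to its own. The same holds for strings and their lengths.

*Step 1: the singular locus.* We have $df=0$ exactly when all products of $N-1$ cyclically consecutive maps vanish. Thus $Z$ consists of the sums of strings of length less than $N$. At such a point, scale the summands independently by a compact torus. Its fixed points are block diagonal representations. On these $f=0$, since every summand misses a vertex. Hence (7) holds.

*Step 2: a factorization.* For invariant constructible functions on representations of all dimensions, define the associative product
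$$(F*F')(M)=\int_{M'\subset M}F(M')F'(M/M')\,d\chi.$$
Its unit $\delta$ is the indicator of the zero representation. Call $F$ *multiplicative* if $F(0)=1$ and $F(M\oplus M')=F(M)F(M')$. By localization under scaling of one summand, a product of multiplicative functions is multiplicative.

Let $A$ be the indicator of sums of blocks, that is, of representations with all maps invertible. Let $B$ be the indicator of sums of strings whose lengths are divisible by $N$. Then
$$B*A*1_Z=\mathbf 1,\tag{10}$$
where $\mathbf 1$ is the constant function. Indeed, both sides are multiplicative, and each indecomposable has exactly one filtration contributing to the left side.

*Step 3: logarithms.* In each dimension,
$$A^{*c}=\exp(c\log A)=\sum_m\binom cm(A-\delta)^{*m}$$
is a polynomial in $c$. For positive integers $c$ it is multiplicative, vanishes on strings, and equals $\binom{k+c-1}k$ on blocks of size $k$. Taking the coefficient of $c$ shows that $\log A$ equals $1/k$ on blocks of size $k$ and vanishes everywhere else. Likewise, $\log B$ equals $1/k$ on strings of length $kN$ and vanishes everywhere else.

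We claim that
$$\psi(\log A)=\log B.\tag{11}$$
It suffices to consider $M$ with $f(M)=0$ and with all spaces of the same dimension $k\ge1$.

If $M$ is decomposable, scale one summand by a circle. The fixed points are decomposable, so $\log A$ vanishes on them. Both sides of (11) are then zero.

Otherwise $M$ is a string of length $kN$, since blocks have nonzero trace. All its maps but one are invertible. These $N-1$ maps and the cyclic product $P$ are local coordinates, and $P$ is regular nilpotent at $M$. Near $M$, the closure of the support of $\log A$ consists of the points with $P=\lambda\,\mathrm{Id}+P'$ and $P'$ regular nilpotent. This is a smooth manifold on which $f=k\lambda$ is a submersion. Its Milnor fibre has $\chi=1$, so both sides equal $1/k$.

Apply Lemma 2 with the scaling torus and the changes of basis at all vertices. By (11),
$$s(\log B)=H\,s(\log A).\tag{12}$$

*Step 4: evaluation.* Apply (5) to the bundle of representations preserving a flag at every vertex. It expresses $s(F_1*\cdots*F_m)$ as an integral containing the product of the classes $s(F_a)$, evaluated on the successive quotient bundles. This expression is $\mathbb Q[[h_1,\dots,h_N]]$-linear in each $s(F_a)$.

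By (10), we have $1_Z=A^{*(-1)}*\exp(-\log B)*\mathbf 1$. By (12), each factor $\log B$ may be replaced by $H\log A$ when computing its class. Consequently
$$s(1_Z)=\sum_{m\ge0}\binom{-1-H}m\,s\big((A-\delta)^{*m}*\mathbf 1\big).$$
The term $m=0$ is $1$. For $m\ge1$, formula (5) identifies the last factor with the sum of $\Theta_\kappa$ over lists of length $m$. Substitution in (7), followed by Lemma 1, gives (9).

Finally, write $H^j=\partial_z^je^{zH}|_{z=0}$. For equal sizes, (9) becomes a fixed linear combination of derivatives at zero of $\operatorname{tr}M_\kappa(z)^N$. Here $M_\kappa(z)$ is the matrix with kernel $\langle e^{zh}K\rangle$. Each such sequence has a rational generating function. ∎

## VI. Examples

**Example 1 (Modes and ranks equal to two).** Here $\langle\varphi\rangle=(-1)^N[h_1\cdots h_N]\varphi$. Theorems 1 and 3 give
$$\nu_{\rm TT}=\frac{(2+\sqrt2)^{N-1}+(2-\sqrt2)^{N-1}}2,\qquad\nu_{\rm K}=(N-2)2^{N-1}+2.$$
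For the chain, the lists are $(1)$, $(2)$ and $(1,1)$. Modulo $h^2$, their matrices are respectively
$$\mathrm{Id}+h\begin{pmatrix}0&1\\-2&-4\end{pmatrix},\qquad1-2h,\qquad\mathrm{Id}+h\begin{pmatrix}-2&1\\0&-4\end{pmatrix}.$$
Formula (9) becomes
$$\nu_{\rm TC}=(N-8)2^{2N-3}+N2^{N-2}+(2+\sqrt2)^N+(2-\sqrt2)^N.$$
Closing the integer train (6) into a loop would give only the last two terms.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| K-tensor | 2 | 6 | 18 | 50 | 130 | 322 | 770 |
| Train | 2 | 6 | 20 | 68 | 232 | 792 | 2704 |
| Chain | 2 | 6 | 24 | 120 | 656 | 3584 | 18976 |
| Unstructured | 2 | 6 | 24 | 120 | 720 | 5040 | 40320 |

**Example 2 (A direct check).** The first deficit from $N!$ in each row equals the number of singular points of $\{T=0\}$, which can be counted by hand.

- For the K-tensor with $N=4$, each term must vanish in two modes. This gives $\binom42=6$ points.
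- For the train with $N=4$, both halves of the product must vanish. This gives $2\cdot2=4$ points.
- For the chain with $N=6$, the product vanishes either on two disjoint arcs of three cores, or on three such arcs that share their ends. This gives $3\cdot16+2\cdot8=64$ points.

## VII. Conclusions and Extensions

We have counted the critical rank-one approximations of generic trains, K-tensors and chains. At fixed mode sizes and ranks, each format reduces the count from factorial to at most exponential in the order. For trains, the count is also the exact maximum number of isolated real solutions.

The counts include saddle points and do not determine the number of local minima. We have not shown that the counts for K-tensors and chains are attained over the reals. The count for fits with two or more rank-one terms also remains open.

## Appendix: Proof of Lemma 3

Identify the second and third arguments of the core with the coefficient vectors of polynomials $p,q$. Write $p_{a,k}$ for the $k$th Taylor coefficient of $p$ at the integer $a$. For small $\tau>0$, set
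$$G(z,p,q)=\sum_az_aB_a,\qquad B_a=\sum_k(-\tau^4)^kp_{a,k}q_{a,k}.$$
The $(i,l,j)$ corner is $B_i+\sum_{a<i}z_aB_a$, with $p,q$ monic of degrees $l,j$.

Choose nonnegative integers $m_a,n_a$ for $0\le a\le i$, with sums $l$ and $j$, such that

- $m_i=n_i$;
- for $a<i$, we have $|m_a-n_a|\le1$ and $(m_a,n_a)\ne(0,0)$.

Put $\theta_a=1$ if $a<i$ and $m_a=n_a$, and $\theta_a=0$ otherwise. We construct $2^{\sum\theta_a}$ critical points for each choice. The total is
$$[w^lt^j]\ \frac1{1-wt}\Big(\frac{w+t+2wt}{1-wt}\Big)^i=D(i,l,j),$$
by (1).

Let $p^\circ=\prod_a(x-a)^{m_a}$ and $q^\circ=\prod_a(x-a)^{n_a}$. The numbers $P_a=p^\circ_{a,m_a}$ and $Q_a=q^\circ_{a,n_a}$ are real and nonzero. By Hermite interpolation, the $p_{a,k}$ with $k<m_a$ and the $q_{a,k}$ with $k<n_a$ are affine coordinates for $(p,q)$, centred at $(p^\circ,q^\circ)$.

Put $d_i=m_i$, and $d_a=\max(m_a,n_a)-1$ for $a<i$. Rescale the variables by
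$$
\begin{aligned}
(p_{a,k},q_{a,k})&=\tau^{2(d_a-k)+1+\theta_a}(\alpha_{ak},\beta_{ak})&&(k<d_a),\\
p_{a,d_a}&=\tau^2\xi_a&&(\text{if }m_a>d_a),\\
q_{a,d_a}&=\tau^2\eta_a&&(\text{if }n_a>d_a),\\
z_a&=(-\tau^4)^{d_i-d_a}\tau^{-2\theta_a}\mu_a&&(a<i).
\end{aligned}
$$
The Hermite basis polynomial for $p_{a,m_a-1}$ is $p^\circ/((x-a)P_a)$. Thus
$$p=p^\circ+\tau^2\sum_a\frac{\xi_a\,p^\circ}{(x-a)P_a}+O(\tau^3),$$
where the sum is over those $a$ for which $\xi_a$ is defined. The same holds for $q$. Write
$$S_a=\sum_{k<d_a}(-1)^{d_a-k}\alpha_{ak}\beta_{ak},\qquad c_a=\frac{P_iQ_i}{(i-a)P_a},\qquad c'_a=\frac{P_iQ_i}{(i-a)Q_a}.$$
After division by $(-\tau^4)^{d_i}$, the corner becomes
$$P_iQ_i+\tau^2\Big(S_i+\sum_{a<i}F_a\Big)+O(\tau^3).$$
The remainder is a polynomial divisible by $\tau^3$, and
$$F_a=\begin{cases}
c_a\xi_a+\mu_a(S_a+Q_a\xi_a),&m_a>n_a,\\
c'_a\eta_a+\mu_a(S_a+P_a\eta_a),&m_a<n_a,\\
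c_a\xi_a+c'_a\eta_a+\mu_a(S_a+\xi_a\eta_a-P_aQ_a),&m_a=n_a.
\end{cases}$$

The summands involve disjoint sets of variables. Set all $\alpha_{ak}=\beta_{ak}=0$. In the first case there is a critical point with $\xi_a=0$ and $\mu_a=-c_a/Q_a\neq0$. Its Hessian in $(\xi_a,\mu_a)$ has determinant $-Q_a^2$. The second case is symmetric.

In the third case, the equations are $\xi_a=-c_a'/\mu_a$, $\eta_a=-c_a/\mu_a$ and
$$\mu_a^2=\frac{c_ac'_a}{P_aQ_a}=\Big(\frac{P_iQ_i}{(i-a)P_aQ_a}\Big)^2>0.$$
There are two real solutions. Their Hessians in $(\xi_a,\eta_a,\mu_a)$ have determinant $2\mu_aP_aQ_a\ne0$.

The remaining Hessian blocks are those of the nondegenerate quadratic forms $S_i$ and $\mu_aS_a$. All these points therefore continue to real nondegenerate critical points for small $\tau$. Different choices of $(m_a,n_a)$ give different points, because $(p,q)\to(p^\circ,q^\circ)$. There are finitely many corners, so one $\tau$ serves for all.

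Finally, each critical value depends analytically on the core, with derivative $1$ in the constant term of its corner. A small generic real perturbation makes all these values nonzero. ∎
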